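# Dimension-Free Stability of Nonlinear ISA with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theorems for nonlinear Independent Subspace Analysis (ISA) describe smooth invertible encoders that fit the data exactly. A trained encoder need not be smooth or invertible, and it never fits exactly. We prove a recovery theorem for every encoder. Suppose that the auxiliary variable modulates the sources independently, with bounded likelihood ratios and a global form of the separability assumption of Setlur, Póczos and Black. If a representation is within $\Delta$ nats of optimal for a contrastive objective with a total correlation penalty, then each source can be decoded from a single one of its subspaces. The squared error, summed over all sources and truncated at one, has expectation $O(\Delta)$. The constant does not depend on the number of sources, the number or sizes of the learned subspaces, the mixing, the noise or the encoder. The linear rate is optimal. As a consequence, maximum likelihood over a well-specified class of $B$-bit flows has total recovery error $O(B/N)$ from $N$ frames.

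## 1. Introduction

A frame of speech reflects several multivariate factors at once, such as the speaker and the phonetic content. One would like a representation that stores each factor in its own subspace, so that a downstream model needs to read only that subspace. Independence of the factors does not determine such a representation when the mixing is nonlinear [2]. An auxiliary variable that changes their distributions can determine it, as was shown for scalar sources in [3, 4, 5]. Setlur, Póczos and Black [1] extended this theory to multivariate sources. They trained speech encoders by Noise Contrastive Estimation (NCE), with a penalty on the dependence between subspaces.

The proofs in [1, 4] differentiate an exact identity between log-densities twice. Training only makes that identity approximately true on average, which gives no control of derivatives. The proofs also need an invertible encoder, an assumption that the authors of [4] hoped would be unnecessary in practice. These theorems therefore leave open whether a representation with *small* loss is *nearly* disentangled, and whether the answer survives when there are many sources.

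Approximate and finite-sample forms of identifiability have been studied in [6, 7, 8, 9]. The guarantees that we know of constrain the maps, through smoothness, near-isometry or bi-Lipschitz bounds. There is also reason for caution: in related identifiable models, closeness of distributions need not imply closeness of representations [10].

We show that for independently modulated sources the answer is positive, with no condition on the maps. Theorem 1 bounds the total recovery error by a constant times the loss, and the constant depends on three numbers that describe a single source. To our knowledge this is the first guarantee for nonlinear ICA or ISA that is uniform over both the encoder and the number of sources. Its price is that we require independent modulation and a global separability condition, neither of which is assumed in [1]. Section 4 shows that neither can simply be dropped.

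The proof replaces differentiation by recombination. We exchange features between two frames and observe that the posterior of the auxiliary variable hardly changes. Separability then forces each source to follow one of the features. This local-to-global strategy is modeled on direct product testing [11]. Two known tools keep the constants free of the dimension. The first is the tensorization of maximal correlation [12]. The second is the product test for quantum states of Harrow and Montanaro [13], in the form proved by Soleimanifar and Wright [14].

## 2. Theory

All spaces are standard Borel and all maps are measurable. We write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance.

**Model.** The auxiliary variable $u$ is random, and it sets a parameter $\theta_i=\eta_i(u)$, with law $\pi_i$, for each of $n$ sources. Given $u$, the sources $s_i\in\mathcal S_i$ are independent. Source $i$ has density $p_i(s_i\mid\theta_i)$ with respect to its marginal law $\mu_i$.

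The *features*, or learned subspaces, $y=(y_1,\dots,y_J)$ are produced from $s=(s_1,\dots,s_n)$ by an arbitrary Markov kernel that does not involve $u$. This includes $y_j=h_j(x)$ with $x=f(s)$. It also includes non-invertible mixing, stationary noise and random encoders. Let $P$ be the law of $(\theta,y,s)$.

We compare two values of a source through their centered log-likelihoods:
$$\ell_i(a)=\log p_i(a\mid\cdot)-\int\log p_i(a\mid\theta_i)\,d\pi_i\ \in L^2(\pi_i),\qquad D_i(a,b)=\|\ell_i(a)-\ell_i(b)\|.$$
In the energy based model of [1], the density of $s_i$ is proportional to $\exp(\theta_i^T\phi_i(s_i))$. There $D_i(a,b)=|\Sigma_i^{1/2}(\phi_i(a)-\phi_i(b))|$, where $\Sigma_i=\operatorname{Cov}(\theta_i)$.

**Definition of Fit.** A *factorized model* is a law of the form
$$Q(d\theta,dy,ds)=\pi(d\theta)\prod_{j=1}^J Q_j(dy_j\mid\theta)\;\Gamma(ds\mid y),\tag{1}$$
where $\pi$ is the law of $\theta$. Its *defect* is $\delta=H^2(P,Q)$. A small defect says that the features are nearly independent given $u$, and that together they retain nearly all the information about $u$. Section 3 bounds $\delta$ by standard training losses.

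Letting $Q_j$ depend on $u$ itself gains nothing. We can write $u$ as a function of $\theta$ and independent noise, and then fix a value of the noise at which the defect is at most its mean.

**Theorem 1.** *Suppose that the following hold, with positive constants $R,v,K$ common to all sources.*

1. ***Modulation Assumption:*** *The parameters $\theta_1,\dots,\theta_n$ are independent. We have $|\log p_i|\le R$ everywhere, and $\mathbb E D_i(s_i,s_i')^2\ge v$ for independent $s_i,s_i'\sim\mu_i$.*
2. ***Separability Assumption:*** *For all $a,b,c,e\in\mathcal S_i$,*
$$D_i(a,b)\,D_i(a,c)\le K\,\|\ell_i(a)-\ell_i(b)-\ell_i(c)+\ell_i(e)\|.\tag{2}$$

*Then there is $C=C(R,v,K)$ with the following property. For any features and any factorized model with defect $\delta$, there are a partition $A_1,\dots,A_J$ of the sources, possibly with empty parts, and decoders $g_i$, such that:*

*(a) the sources are recovered,*
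$$\mathbb E\min\Big\{1,\ \sum_{j=1}^J\sum_{i\in A_j}D_i\big(s_i,g_i(y_j)\big)^2\Big\}\le C\delta;$$

*(b) the law of $(\theta,y)$ is within squared Hellinger distance $C\delta$ of a law under which the pairs $(\theta_{A_j},y_j)$, $j=1,\dots,J$, are mutually independent.*

Neither the partition nor the decoders depend on $u$. Part (b) says that each feature is nearly unaffected by the modulation of sources that are not its own.

If $\delta=0$, the $D_i$ are metrics and the encoder is deterministic, then $y_j$ determines $s_{A_j}$ and is independent of the remaining sources. It is therefore an almost everywhere invertible function of $s_{A_j}$. When the parts are singletons, this is the definition of identifiability in [1].

**Separability.** The assumption in [1] implies that, for each source,
$$\nabla\phi(s)w+\nabla^2\phi(s)(z,z')=0,\quad z\ne0\qquad\Longrightarrow\qquad w=z'=0.\tag{3}$$
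In geometry such maps are called semifree [15]. Inequality (2) is a finite-difference version of (3). It says that $\ell_i(\mathcal S_i)$ stays quantitatively away from containing a parallelogram.

**Proposition 1.** *Consider an energy based source on $\mathcal S\subset\mathbb R^d$ with statistic $\phi:\mathcal S\to\mathbb R^m$, whose base measure is finite and not a point mass. Let its parameter be bounded, with nonsingular covariance. (It may take just $m+1$ values.) Then it satisfies the single-source conditions of Theorem 1, with $D(a,b)$ comparable to $|a-b|$, in each of these cases.*

*(i) $\mathcal S$ is bounded, and $\phi$ is Lipschitz and includes the coordinates of $s$ and of $\beta(s,s)$. Here $\beta$ is a symmetric bilinear map with $\beta(z,z')\neq0$ whenever $z,z'\ne0$.*

*(ii) $\phi$ is $C^2$ near $s_0$, condition (3) holds at $s_0$, and $\mathcal S$ is a sufficiently small ball around $s_0$.*

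Case (i) covers every polynomial energy with a full set of linear and quadratic terms, including truncated Gaussians. Taking $\beta$ to be convolution of vectors gives an example with $m=3d-1$.

*Proof.* In both cases $\phi$ is bounded and bi-Lipschitz. This gives $R$, $v$ and the comparison of metrics. The norm on the right of (2) is comparable to $|E|$, where $E=\phi(a)-\phi(b)-\phi(c)+\phi(e)$. Put $z=b-a$, $z'=c-a$ and $w=e-(a+z+z')$. We need $|z||z'|=O(|E|)$.

In case (i), $E$ includes the coordinates of $w$ and of $2\beta(z,z')+O(|w|)$. By compactness, $|\beta(z,z')|$ is at least a constant times $|z||z'|$, and the claim follows.

In case (ii), as the radius tends to zero,
$$E=\phi(e)-\phi(e-w)+\int_0^1\!\!\int_0^1\nabla^2\phi(a+\sigma z+\tau z')(z,z')\,d\sigma\,d\tau=\nabla\phi(s_0)w+\nabla^2\phi(s_0)(z,z')+o(|w|+|z||z'|).$$
By (3) and compactness, the main term has norm at least a constant times $|w|+|z||z'|$. ∎

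**Tools.** From now on, $\lesssim$ and $\asymp$ hide constants that depend only on $R,v,K$. Put
$$t(s)=(\ell_i(s_i))_{i\le n}\in\bigoplus_iL^2(\pi_i),\qquad \rho(x)=\min\{1,\|x\|^2\}.$$
A subscript $A$ on such a vector sets its coordinates outside $A$ to zero. We have $D_i\le2R$ and $\rho(x+x')\le2\rho(x)+2\rho(x')$.

The distance $H$ is a metric, and Markov kernels do not increase it. Its square is jointly convex and satisfies $2H^2\le\mathrm{KL}$. If two joint laws share a marginal, their squared distance is the mean of the squared distances between their conditionals. We also use three standard inequalities.

- **(H1)** For product laws, $\frac12\min\{1,\sum_iH^2(P_i,Q_i)\}\le H^2(\otimes P_i,\otimes Q_i)\le\sum_iH^2(P_i,Q_i)$. This holds because $1-H^2$ is multiplicative.
- **(H2)** If $0\le W\le1$, then $\mathbb E_PW\le2\,\mathbb E_QW+4H^2(P,Q)$. This follows from $p\le2q+2(\sqrt p-\sqrt q)^2$.
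- **(H3)** For joint laws of $(a,b)$ and any versions of their conditionals, $\mathbb E_{b\sim Q}H^2\big(P(da\mid b),Q(da\mid b)\big)\le4H^2(P,Q)$. Indeed, both $Q$ and $Q(db)P(da\mid b)$ are within distance $H(P,Q)$ of $P$.

Let $\nu_s$ be the posterior of $\theta$ given one draw $s$, and let $\nu_s^A$ be its marginal on $\theta_A$. Let $\nu_{s,s'}$ be the posterior given two conditionally independent draws. Bayes' formula defines these for all $s,s'$, and they are product laws.

**Lemma 1.** *For all $s,s',r,r'$ and all $A$,*
$$H^2(\nu^A_s,\nu^A_r)\asymp\rho\big(t_A(s)-t_A(r)\big),\qquad H^2(\nu_{s,s'},\nu_{r,r'})\asymp\rho\big(t(s)+t(s')-t(r)-t(r')\big).$$

*Proof.* In coordinate $i$, the two posteriors are $\nu\propto e^{\xi}\pi_i$ and $\nu'\propto e^{\xi'}\pi_i$, with $|\xi|,|\xi'|\le2R$. Let $\zeta$ be $\xi-\xi'$ centered under $\pi_i$. This is the $i$th coordinate of the vector inside $\rho$.

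We have $\log(d\nu/d\nu')=\zeta-\kappa$, where $\kappa=\log\int e^\zeta d\nu'$ satisfies $|\kappa|\lesssim\|\zeta\|$. All the log-densities involved are bounded, so
$$H^2(\nu,\nu')=\tfrac12\int\big(e^{(\zeta-\kappa)/2}-1\big)^2d\nu'\asymp\|\zeta\|^2+\kappa^2\asymp\|\zeta\|^2.$$
Now apply (H1). ∎

**Lemma 2** (cf. [12])**.** *Given $\theta$, make one or two independent draws of $s$, and draw $\tilde\theta$ from the resulting posterior. Let $\theta^*$ be an independent copy of $\theta$. For every square integrable Hilbert-valued function $\Phi$,*
$$\mathbb E\|\Phi(\theta)-\Phi(\theta^*)\|^2\le e^{4R}\,\mathbb E\|\Phi(\theta)-\Phi(\tilde\theta)\|^2.$$

*Proof.* The kernel $\theta_i\mapsto\tilde\theta_i$ preserves $\pi_i$ and dominates $\gamma\pi_i$, where $\gamma=e^{-4R}$. Its norm on mean-zero functions is therefore at most $1-\gamma$. Split each $L^2(\pi_i)$ into constants and mean-zero functions. This shows that the product kernel $T$ obeys the same bound. For centered $\Phi$,
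$$\mathbb E\|\Phi(\theta)-\Phi(\tilde\theta)\|^2=2\|\Phi\|^2-2\langle\Phi,T\Phi\rangle\ge2\gamma\|\Phi\|^2=\gamma\,\mathbb E\|\Phi(\theta)-\Phi(\theta^*)\|^2.\qquad∎$$

The next lemma is the product test of [13], applied to the square root of a density. We include the inductive argument of [14] for completeness.

**Lemma 3.** *Let $M$ be a law on $\Omega_1\times\dots\times\Omega_J$ that has a density with respect to a product probability measure. Suppose that, for each $F\subset\{1,\dots,J\}$, it is within squared Hellinger distance $\varepsilon$ of a law under which the groups $F$ and $F^c$ are independent. Then it is within squared Hellinger distance $13\varepsilon$ of a product of $J$ laws.*

*Proof.* We may assume $0<\varepsilon<1$. The square root $\psi$ of the density is a unit vector in $\bigotimes_jL^2(\Omega_j)$. Let $\sigma_F$ exchange the factors in $F$ between two copies of this space. Put
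$$\tau(\psi)=\Big\|\prod_j\frac{1+\sigma_{\{j\}}}2(\psi\otimes\psi)\Big\|^2=2^{-J}\sum_F\langle\psi\otimes\psi,\sigma_F(\psi\otimes\psi)\rangle .$$
Let $\psi=\sum_k\sqrt{\lambda_k}\,a_k\otimes b_k$ be the singular value decomposition across $F$, with $\lambda_1\ge\lambda_2\ge\cdots$. The term indexed by $F$ equals $\sum_k\lambda_k^2$. The hypothesis gives $\sqrt{\lambda_1}\ge1-\varepsilon$, since singular parts do not contribute to $\int\sqrt{dP\,dQ}$. Hence $\tau(\psi)\ge1-4\varepsilon$.

Let $\omega(\psi)$ be the supremum of $\langle\psi,\varphi\rangle^2$ over unit product vectors $\varphi$. We claim that $\tau\le(2+\omega^2)/3$ for every unit vector. This is clear for $J=1$.

For the induction step, decompose across $F=\{1\}$. Symmetrizing the first factor turns $\psi\otimes\psi$ into
$$\sum_k\lambda_k(a_k\otimes a_k)\otimes(b_k\otimes b_k)+\sum_{k<l}\sqrt{\lambda_k\lambda_l}\,\frac{a_k\otimes a_l+a_l\otimes a_k}{\sqrt2}\otimes\frac{b_k\otimes b_l+b_l\otimes b_k}{\sqrt2}.$$
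The first factors of these terms are orthonormal. Put $S=\sum_{k\ge2}\lambda_k^2$. By the induction hypothesis and the inequality $\lambda_1\omega(b_1)\le\omega(\psi)$,
$$\tau(\psi)\le\lambda_1^2\tau(b_1)+S+\frac{1-\lambda_1^2-S}2\le\frac{\omega(\psi)^2}3+\frac12+\frac{\lambda_1^2+3S}6 .$$
Since $S\le(1-\lambda_1)\min\{\lambda_1,1-\lambda_1\}$, we have $\lambda_1^2+3S\le1$. This proves the claim.

It follows that $\omega^2\ge1-12\varepsilon$, so some unit product vector has $\langle\psi,\varphi\rangle\ge1-13\varepsilon$. As $\psi\ge0$, the product law with density $\varphi^2$ is as required. ∎

**Two Features.** The core of the proof is the case $J=2$. We call the features $y$ and $z$.

**Proposition 2.** *Under the assumptions of Theorem 1, there is a set $A$ of sources such that*
$$H^2\big(Q(d\theta,dy,dz),\ P(d\theta_A,dy)\otimes P(d\theta_{A^c},dz)\big)\lesssim\delta.\tag{4}$$
*Moreover, there are maps $g,g'$ with*
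$$\mathbb E\rho\big(t_A(s)-t_A(g(y))\big)+\mathbb E\rho\big(t_{A^c}(s)-t_{A^c}(g'(z))\big)\lesssim\delta.\tag{5}$$

*Proof.* Let $P_\theta$ and $Q_\theta$ be the conditional laws of $(y,z,s)$. Put $\delta(\theta)=H^2(P_\theta,Q_\theta)$, so that $\mathbb E\delta(\theta)=\delta$.

Given $\theta$, draw independent $y^1,y^2,\ldots\sim Q_1(\cdot\mid\theta)$ and $z^1,z^2,\ldots\sim Q_2(\cdot\mid\theta)$. Then fill an array with conditionally independent entries $s^{ab}\sim\Gamma(\cdot\mid y^a,z^b)$. Put $t^{ab}=t(s^{ab})$.

*Step 1: the array is nearly additive.* The triples $(y^1,z^1,s^{11})$ and $(y^2,z^2,s^{22})$ are independent draws from $Q_\theta$. Jointly with $\theta$, they are within squared distance $2\delta$ of two independent draws from $P_\theta$.

Since $\Gamma$ does not involve $\theta$, the posterior of $\theta$ given these triples is the posterior $\hat\nu$ given $(y^1,y^2,z^1,z^2)$. For two true draws, the posterior would be $\nu_{s^{11},s^{22}}$. Thus (H3) gives
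$$\mathbb EH^2(\hat\nu,\nu_{s^{11},s^{22}})\le8\delta.$$
The same argument, with the same $\hat\nu$, applies to $s^{12}$ and $s^{21}$. The triangle inequality and Lemma 1 now yield
$$\mathbb E\rho\big(t^{11}-t^{12}-t^{21}+t^{22}\big)\lesssim\delta.\tag{6}$$
By symmetry, (6) holds for any two rows and any two columns.

*Step 2: no source responds to both features.* Put $X=t^{11}-t^{12}$ and $Y=t^{33}-t^{43}$. These are the responses to a change of $z$ and to a change of $y$, and they are independent given $\theta$. Put also $X'=t^{31}-t^{32}$ and $Y'=t^{31}-t^{41}$.

Each of the three vectors
$$E^1=X-X',\qquad E^2=Y-Y',\qquad E^3=t^{31}-t^{32}-t^{41}+t^{42}$$
satisfies (6). Separability gives $\|X_i'\|\|Y_i'\|\le K\|E^3_i\|$. Consequently
$$\|X_i\|\|Y_i\|\le2R\|E^1_i\|+2R\|E^2_i\|+K\|E^3_i\|.$$
Squaring and summing over $i$, we obtain
$$\mathbb E\min\Big\{1,\sum_i\|X_i\|^2\|Y_i\|^2\Big\}\lesssim\delta.\tag{7}$$

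*Step 3: each environment assigns the sources to the features.* Two independent draws from $P_\theta$ have mean squared $D_i$-distance at least $e^{-2R}v$. By (H2), two independent draws from $Q_\theta$ therefore satisfy
$$\mathbb E\big[D_i(s_i^{11},s_i^{22})^2\mid\theta\big]\ge\tfrac12e^{-2R}v-16R^2\delta(\theta)\qquad\text{for every }i.\tag{8}$$
Let $\alpha_i=\mathbb E[\|X_i\|^2\mid\theta]$ and $\beta_i=\mathbb E[\|Y_i\|^2\mid\theta]$. Passing through $s^{12}$ shows that the left side of (8) is at most $2\alpha_i+2\beta_i$. By Markov's inequality, outside a set of $\theta$ of probability $\lesssim\delta$, we have $\max(\alpha_i,\beta_i)\gtrsim1$ for all $i$ simultaneously.

Define $A(\theta)=\{i:\beta_i\ge\alpha_i\}$. Fix $\theta$ outside the exceptional set, and fix $X$ with $T=\|X_{A(\theta)}\|^2>0$. The variable
$$W=\frac1{4R^2T}\sum_{i\in A(\theta)}\|X_i\|^2\|Y_i\|^2$$
lies in $[0,1]$. Since $Y$ is conditionally independent of $X$, it has conditional mean $\gtrsim1$. The minimum in (7) is at least $W\min\{1,4R^2T\}$. Therefore $\mathbb E\rho(X_{A(\theta)})\lesssim\delta$, and in the same way $\mathbb E\rho(Y_{A(\theta)^c})\lesssim\delta$. Together these give
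$$\mathbb E\rho\big(t^{12}-t^{11}_{A(\theta)}-t^{22}_{A(\theta)^c}\big)\lesssim\delta.$$

We now return to the true law. Let $(y,z,s)$ and $(\tilde y,\tilde z,\tilde s)$ be independent draws from $P_\theta$, and draw $\hat s\sim\Gamma(\cdot\mid y,\tilde z)$. Jointly with $\theta$, these variables are within squared distance $2\delta$ of their counterparts in the array. By (H2),
$$\mathbb E\rho\big(t(\hat s)-t_{A(\theta)}(s)-t_{A(\theta)^c}(\tilde s)\big)\lesssim\delta.\tag{9}$$

*Step 4: the assignment is nearly constant.* Given all the other variables in this experiment, $\theta$ has law $\nu_{s,\tilde s}$. So (9) also holds with $\theta$ replaced by a fresh draw $\tilde\theta\sim\nu_{s,\tilde s}$. Let $\Lambda$ be the symmetric difference of $A(\theta)$ and $A(\tilde\theta)$. Subtracting the two versions of the vector in (9) gives
$$\mathbb E\rho\big(t_\Lambda(s)-t_\Lambda(\tilde s)\big)\lesssim\delta.$$

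Given $(\theta,\tilde\theta)$, each pair $(s_i,\tilde s_i)$ has density at least $e^{-12R}$ with respect to $\mu_i\otimes\mu_i$. Whenever $\Lambda$ is nonempty, any one of its elements therefore makes the conditional expectation above $\gtrsim1$. Hence $\Pr(A(\theta)\ne A(\tilde\theta))\lesssim\delta$.

Apply Lemma 2, taking $\Phi(\theta)$ to be an orthonormal basis vector indexed by $A(\theta)$. It gives $\Pr(A(\theta)\ne A(\theta^*))\lesssim\delta$. So some fixed set $A$ satisfies $\Pr(A(\theta)\ne A)\lesssim\delta$, and (9) becomes
$$\mathbb E\rho\big(t_A(\hat s)-t_A(s)\big)+\mathbb E\rho\big(t_{A^c}(\hat s)-t_{A^c}(\tilde s)\big)\lesssim\delta.\tag{10}$$

*Step 5: each feature ignores the other's parameters.* Write $B=A^c$. Given a true draw $(\theta,y,z,s)$, draw $\tilde\theta_B\sim\nu^B_s$. Let $M$ be the law of $(\theta,y,\tilde\theta_B)$. We modify $M$ twice.

First, draw $\tilde\theta_B$ from $\nu_{\hat s}^B$ instead, where now $\hat s\sim\Gamma(\cdot\mid\tilde y,z)$ and $\tilde y\sim P(dy\mid\theta)$ is a fresh draw. This changes $M$ by $\lesssim\delta$ in squared distance, by Lemma 1 and by (10) with the two draws exchanged. After this change, $\tilde\theta_B$ is generated from $(\theta,z)$ alone.

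Second, replace the true law of $(\theta,y,z)$ by its law under $Q$. This changes the result by at most $\delta$. Afterwards, the conditional law of $y$ given $(\theta,\tilde\theta_B)$ is $Q_1(\cdot\mid\theta)$.

We also have $\mathbb EH^2(Q_1(\cdot\mid\theta),P(dy\mid\theta))\le\delta$. Thus (H3) gives
$$\mathbb E_MH^2\big(M(dy\mid\theta_A,\theta_B,\tilde\theta_B),\,P(dy\mid\theta_A,\theta_B)\big)\lesssim\delta.$$
The law $M$ is symmetric in $\theta_B$ and $\tilde\theta_B$, because these are independent draws from $\nu_s^B$ given $(\theta_A,s,y)$. The same bound therefore holds for $P(dy\mid\theta_A,\tilde\theta_B)$. By the triangle inequality,
$$\mathbb EH^2\big(P(dy\mid\theta_A,\theta_B),\,P(dy\mid\theta_A,\tilde\theta_B)\big)\lesssim\delta.$$

For fixed $\theta_A$, apply Lemma 2 to the sources in $B$. Take $\Phi(\theta_B)$ to be the square root of the density of $P(dy\mid\theta)$ with respect to $P(dy)$. This lets us replace $\tilde\theta_B$ by an independent copy of $\theta_B$. Averaging over that copy and using convexity, we get
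$$\mathbb EH^2\big(P(dy\mid\theta),P(dy\mid\theta_A)\big)\lesssim\delta.\tag{11}$$
Symmetrically, $\mathbb EH^2(P(dz\mid\theta),P(dz\mid\theta_B))\lesssim\delta$. Since $\theta_A$ and $\theta_B$ are independent, these two bounds and (H1) prove (4).

*Step 6: decoding.* By (4), the law $P(d\theta_A,dy)\,P(d\theta_B,dz)\,\Gamma(ds\mid y,z)$ is within squared distance $\lesssim\delta$ of $P$. Under that law, the posterior of $\theta_A$ given $(y,z,s)$ is $P(d\theta_A\mid y)$. Under $P$ it is $\nu^A_s$. By (H3),
$$\mathbb EH^2\big(\nu_s^A,P(d\theta_A\mid y)\big)\lesssim\delta.$$
The same bound holds for a conditionally independent draw $s^*\sim P(ds\mid y)$. The triangle inequality and Lemma 1 give $\mathbb E\rho(t_A(s)-t_A(s^*))\lesssim\delta$.

Write $s^*$ as a function of $y$ and independent noise, and fix a value of the noise at which the error is at most its mean. This defines $g$. The construction of $g'$ is symmetric. ∎

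**Proof of Theorem 1.** We may assume that $\delta$ is below a small constant, since otherwise both conclusions hold for large $C$.

We may also assume that each $Q_j(\cdot\mid\theta)$ has a density with respect to $P(dy_j)$. Indeed, $P(dy_j\mid\theta)$ has such a density. Discarding the singular part of $Q_j(\cdot\mid\theta)$ and renormalizing therefore cannot increase $\delta$. If nothing remains, we use $P(dy_j)$.

*The partition.* For a set $F$ of features, apply Proposition 2 to $(y_F,y_{F^c})$, and call the resulting set $A(F)$. Say that $F$ *decodes* $i$ if
$$\mathbb ED_i(s_i,G(y_F))^2\le C_1\delta$$
for some map $G$. By (5), we can choose the constant $C_1$ so that $F$ decodes every $i\in A(F)$ and $F^c$ decodes every other $i$.

We claim that three sets $F_1,F_2,F_3$ which decode the same $i$, not necessarily distinct, have a common element. Suppose not. By (H2), their decoding errors are $\lesssim\delta$ under $Q$ as well. Given $\theta$, draw $y$ from $Q$, and resample it in three stages. At stage $k$, resample the features outside $F_k$. Attach a draw of $s$ from $\Gamma$ to each of the four resulting vectors.

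Consecutive vectors agree on $F_k$, so their values of $s_i$ have mean squared $D_i$-distance $\lesssim\delta$. Every feature is resampled at some stage, so the first and last draws are independent given $\theta$. For small $\delta$ this contradicts (8), which proves the claim.

Put $A_j=A(\{j\})$. By the claim, these sets are disjoint. They also cover the sources. To see this, fix $i$. The empty set does not decode $i$, so the full set does. Let $j$ be the least index such that $\{1,\dots,j\}$ decodes $i$. Then $\{1,\dots,j-1\}$ does not decode $i$, so $\{j,\dots,J\}$ does. If $i\notin A_j$, then $\{j\}^c$ decodes $i$ too, and these three sets have no common element. Hence $i\in A_j$.

If $i\in A_j$, the claim also shows that whichever of $F$ and $F^c$ decodes $i$ must contain $j$. Therefore $A(F)=\bigcup_{j\in F}A_j$ for every $F$.

*Part (b).* Regard $Q(d\theta,dy)$ as a law on $J$ blocks $(\theta_{A_j},y_j)$. It has a density with respect to a product measure. By (4), it is within squared distance $\lesssim\delta$ of a product across every bipartition of the blocks. Lemma 3 provides a law $M=\bigotimes_jM_j(d\theta_{A_j},dy_j)$ within squared distance $\lesssim\delta$ of $Q(d\theta,dy)$, and hence of $P(d\theta,dy)$.

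*Part (a).* If $\delta=0$, this follows from (5), applied to each feature. Let $\delta>0$. The law $M(d\theta,dy)\Gamma(ds\mid y)$ is within squared distance $\lesssim\delta$ of $P$. Its posterior for $\theta$ is $\bigotimes_jM_j(d\theta_{A_j}\mid y_j)$, while the true posterior is $\bigotimes_j\nu_s^{A_j}$. Put
$$\varepsilon_j=H\big(\nu_s^{A_j},M_j(d\theta_{A_j}\mid y_j)\big).$$
Then (H3) and (H1) give $\mathbb E\min\{1,\sum_j\varepsilon_j^2\}\lesssim\delta$.

Choose $r_j=r_j(y_j)$ to minimize $H(\nu_r^{A_j},M_j(\cdot\mid y_j))$ over $r$, up to an additive error $\sqrt{\delta/J}$. A countable dense family of these posteriors makes the choice measurable. Then $H(\nu_s^{A_j},\nu_{r_j}^{A_j})\le2\varepsilon_j+\sqrt{\delta/J}$, so Lemma 1 gives
$$\rho\big(t_{A_j}(s)-t_{A_j}(r_j)\big)\lesssim\varepsilon_j^2+\delta/J.$$
For $i\in A_j$, let $g_i(y_j)$ be the $i$th coordinate of $r_j$. Sum the last bound over $j$, and use $\min\{1,\sum_jx_j\}=\min\{1,\sum_j\min(1,x_j)\}$ for $x_j\ge0$. This proves (a). ∎

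## 3. Proposed Methodology

We now connect the defect to quantities used in training. The assumptions of Theorem 1 remain in force.

**Contrastive Objective.** Let $\mathrm{TC}(y)=\mathrm{KL}(P(dy)\,\|\,\bigotimes_jP(dy_j))$ be the total correlation of the features. Consider
$$\mathcal L(h)=\mathrm{TC}(y)-\sum_{j=1}^JI(y_j;u),\qquad\Delta=\mathcal L(h)+I(s;u).$$
Each $I(y_j;u)$ is the quantity estimated by an NCE critic $\psi_j(y_j,u)$. Thus $\mathcal L$ has the same two ingredients as the objective of [1], with total correlation in place of the Hilbert–Schmidt Independence Criterion (HSIC). Closely related objectives appear in correlation explanation [16].

**Corollary 1.** *We have $\Delta\ge0$, and both conclusions of Theorem 1 hold with $\Delta$ in place of $\delta$.*

*Proof.* In (1), take $Q_j=P(dy_j\mid\theta)$ and $\Gamma=P(ds\mid y)$. Then
$$\mathrm{KL}(P\|Q)=\mathrm{TC}(y\mid u)+I(s;u)-I(y;u).$$
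The chain rule gives $\mathrm{TC}(y\mid u)+\sum_jI(y_j;u)=\mathrm{TC}(y)+I(y;u)$. Hence $\mathrm{KL}(P\|Q)=\Delta$, and $\delta\le\Delta/2$. ∎

If the mixing is injective, the true demixing attains $\Delta=0$. In that case $\Delta$ is exactly the excess loss. With noisy mixing, $\Delta$ also counts the information destroyed by the noise.

**One Source per Subspace.** Theorem 1 allows several sources to share a feature, as it must. This can be ruled out from data. If $A_j$ is empty, part (b) places the law of $(y_j,u)$ within total variation $O(\sqrt\delta)$ of the product of its marginals. Suppose that $J=n$, and that for each $j$ some critic distinguishes true pairs $(y_j,u)$ from shuffled pairs with a larger advantage than this. Then no $A_j$ is empty, so each contains exactly one source.

**Individual Subspaces.** A large model may have a large total loss even though most of its subspaces are good. These can be certified separately. Let
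$$\Delta_j=I(s;u\mid y)+I(y_j;y_{-j}\mid u).$$
The first term vanishes when the mixing and the encoder are injective.

**Corollary 2.** *For each $j$ there is a set $A_j$ of sources that can be decoded from $y_j$ with truncated total error at most $C\Delta_j$. Moreover,*
$$\mathbb EH^2\big(P(dy_j\mid\theta),P(dy_j\mid\theta_{A_j})\big)\le C\Delta_j.$$
*For $j\neq k$, the sets $A_j$ and $A_k$ are disjoint whenever $\Delta_j+\Delta_k<1/C$.*

*Proof.* As in Corollary 1, the pair $(y_j,y_{-j})$ has a factorized model with defect at most $\Delta_j/2$. Apply (5) and (11). A source in $A_j\cap A_k$ would be decoded by both $y_j$ and $y_{-j}$, with error $\lesssim\Delta_j+\Delta_k$. This is excluded by the resampling argument in the proof of Theorem 1. ∎

**Finite Samples.** Suppose that $x=f(s)$ with $f$ injective. A conditional flow, as in [17], consists of an invertible encoder $h$ and a law $\prod_jq_j(y_j\mid u)$. It induces a conditional density $q(x\mid u)$. Let $\mathcal M$ be a finite class of such models, with all densities taken against a common measure. We observe $N$ independent pairs $(x^{(k)},u^{(k)})$, and no value of $u$ needs to occur twice.

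**Corollary 3.** *With probability at least $1-\epsilon$, every $q\in\mathcal M$ satisfies both conclusions of Theorem 1 with $\delta$ replaced by*
$$\frac1{2N}\sum_{k=1}^N\log\frac{p(x^{(k)}\mid u^{(k)})}{q(x^{(k)}\mid u^{(k)})}+\frac{\log(|\mathcal M|/\epsilon)}N.$$
*In particular, if $\mathcal M$ contains the true model, the maximum likelihood encoder has truncated total recovery error at most $C\log(|\mathcal M|/\epsilon)/N$.*

*Proof.* Let $\Gamma$ invert $h\circ f$ on its range. The defect is then $\delta_q=\mathbb EH^2(p(\cdot\mid u),q(\cdot\mid u))$. We use the standard likelihood argument (see [18]):
$$\mathbb E\prod_k\sqrt{q/p}\,(x^{(k)}\mid u^{(k)})=(1-\delta_q)^N\le e^{-N\delta_q}.$$
Markov's inequality and a union bound show that every $\delta_q$ is at most the displayed quantity. For the maximizer in a well-specified class, the first term is nonpositive. ∎

The number of sources enters this bound only through the description length of the model.

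## 4. Examples and Ablations

We report no experiments. The following constructions show which parts of Theorem 1 can be changed.

**The Rate.** Take $n=J=2$ and $y_2=s_2$. Let $y_1=s_1$, except that with probability $\varepsilon$ it is replaced by an erasure symbol. Then $\Delta=\varepsilon I(s_1;u)$. Every partition and every decoder has error at least a constant times $\varepsilon$. So the linear rate is optimal, in terms of both $\Delta$ and $\delta$.

**The Truncation.** Split the sources into two halves. Let a fair coin decide which half goes to $y_1$ and which to $y_2$, and append the coin to both features. Then $\Delta=\log2$, while the untruncated total error is of order $n$. So the truncation in (a) cannot be removed.

**Separability.** The pointwise condition (3) is not enough for unrestricted encoders. Take $\phi(s)=(\cos s,\sin s,s)$ on $[0,4\pi)$, with Lebesgue base measure. Its first two derivatives are everywhere linearly independent, so (3) holds. Yet $s\bmod2\pi$ and $\lfloor s/2\pi\rfloor$ are independent for every parameter value, and together they determine $s$. They have $\delta=0$, and neither one determines the source. Condition (2) excludes the parallelograms inscribed in this helix. The question of when one observation can be split into independent pieces also arises in data thinning [19].

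**Independent Modulation.** Let the law of $\theta$ be an equal mixture of two product laws with disjoint supports. Choose them so that they give each of $n$ identical sources two different marginal laws. An encoder can then recognize the mixture component from $s$, with error exponentially small in $n$. Let it store its guess in one feature, and use the guess to decide which half of the sources goes to which feature. Its defect is exponentially small, but no fixed partition satisfies (a).

So some restriction on the dependence between the $\theta_i$ is necessary. If their joint law dominates $\kappa$ times an admissible product law, Theorem 1 applies under that product law with defect at most $\delta/\kappa$.

**The Penalty.** Let $y_j=\varepsilon x$ for every $j$. Each feature retains all the information about $u$, and its HSIC with any other feature, for a fixed Gaussian kernel, tends to zero with $\varepsilon$. No separation has taken place. A guarantee for all encoders therefore cannot rest on that penalty, which is why we use total correlation.

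## 5. Conclusion

For independently modulated and globally separable sources, a nearly optimal representation is nearly disentangled. The total recovery error is linear in the excess loss, uniformly over the encoder and the number of sources. This turns the exact identifiability of [1] into a guarantee for imperfect encoders, and gives a $1/N$ rate for maximum likelihood.

The theorem does not say that gradient descent finds such a representation. It also does not cover unbounded likelihood ratios, such as those of untruncated Gaussians, or recurrent encoders whose history carries further information about $u$. Extending it to these cases, and to weakly dependent modulation with constants free of the dimension, remains open.
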